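# ON THE COST OF MERGING MINIMUM VOLUME COVERING ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $m$ points in $\mathbb R^n$ with $L$-bit integer coordinates be placed at the leaves of a tree. We study how well their minimum volume covering ellipsoid can be approximated if each node passes only $s$ bits to its parent. The loss is the $n$th root of the volume ratio. Covering the children's ellipsoids optimally at every node loses at most $(1+\sqrt n)^k$ over $k$ intermediate levels. We prove that this compounding is unavoidable. For fixed $k$, fan-in $b$ with $40n^4s\le b\le 2^{n^{o(1)}}$, and $L$ a sufficiently large multiple of $\log b$, every randomized scheme loses $n^{k/2-o(1)}$. For pairwise merges, we show that the optimal loss is
$$(2n/\log m)^{\Theta(\log m/\log s)},$$
provided that $L\ge C\log^2m$, $s\ge(nL)^C$, and $s^C\le m\le2^n$ for a universal constant $C$. For $m=2^n$ and $L=Cn^2$, a mergeable summary with polynomial loss therefore needs $2^{\Omega(n/\log n)}$ bits, although polynomially many suffice in a one-pass stream. Finally, we consider nested ellipsoids on a complete binary tree with $\log^2m\le n\le m/4$ and no limit on communication. The best deterministic bottom-up rule loses $\Theta(\sqrt{m/n})$, whereas a top-down construction loses $O(\sqrt{\log m})$.

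**Key words.** minimum volume covering ellipsoids, bounding volume hierarchies, core sets, mergeable summaries, communication complexity

**AMS subject classifications.** 90C25, 68Q17, 52A27, 68W27

## 1. Introduction.

Let $\mathcal S$ be a set of $m$ points whose affine hull is $\mathbb R^n$, and let $\mathrm{MVCE}(\mathcal S)$ denote its minimum volume covering ellipsoid. We say that an ellipsoid $\mathcal E$ has *loss* at most $\rho$ if
$$\mathcal E\supseteq\mathcal S,\qquad \operatorname{vol}\mathcal E\le\rho^n\operatorname{vol}\mathrm{MVCE}(\mathcal S).\tag{1}$$
This paper asks how small the loss can be when $\mathcal E$ is built by repeatedly merging descriptions of parts of $\mathcal S$.

The question comes from Yıldırım [16], who gave an algorithm and small core sets for the MVCE of a union of ellipsoids. His motivating application is the bounding volume hierarchy, in which every node of a tree covers the ellipsoids of its children. His results control a single merge. They leave open how the error grows along the tree, and whether a better merge operation exists.

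The same issue arises whenever core sets are aggregated over a network. Agarwal et al. [1] call a summary *mergeable* if its size and accuracy survive an arbitrary sequence of pairwise merges. Their mergeable approximation of convex hulls requires a reference frame that is known in advance. An approximate MVCE is precisely such a frame.

Earlier work suggests that the error might be mild. For balls, covering the children optimally at each node of a balanced tree inflates the radius by only $O(\sqrt{\log m})$ [2]. For ellipsoids, polynomial space and polynomial loss are possible if the points arrive one at a time, as shown by Woodruff and Yasuda [15] and by Makarychev, Manoj, and Ovsiankin [12, 13]. The closest negative result is due to Indyk et al. [9]. They showed that one round of composable core sets of polynomial size for determinant maximization loses $n^{1/2-o(1)}$ in our normalization. Their bound concerns a single round and summaries that are subsets of the input.

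We prove that a factor of essentially $\sqrt n$ must be paid again at every level, whatever the summaries contain. Suppose that each node sends $s$ bits to its parent, and that the tree has fan-in $b$ and $k$ levels between the leaves and the root. For fixed $k$ and $40n^4s\le b\le2^{n^{o(1)}}$, every scheme has loss at least $n^{k/2-o(1)}$ on inputs with $O(\log b)$-bit coordinates (see Corollary 3.5). This holds with shared randomness and unlimited computation, and even if the root only estimates the volume. Iterating the MVCE of ellipsoids attains the exponent $k/2$ (see Proposition 2.4).

Our main result determines the optimal loss $\rho^*$ of an $s$-bit mergeable summary of $m$ points with $L$-bit coordinates, up to a constant factor in the exponent. For a universal constant $C$,
$$\log\rho^*=\Theta\Big(\frac{\log m}{\log s}\,\log\frac{2n}{\log m}\Big)\tag{2}$$
whenever $L\ge C\log^2m$, $s\ge(nL)^C$, and $s^C\le m\le2^n$ (see Theorem 4.3). It follows that streaming and merging are exponentially far apart for this problem (see Corollary 4.4). Feldman et al. [8] had separated the two models using problems designed for that purpose.

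Bounds on the number of bits do not apply to the real number model of [16]. We therefore also treat hierarchies in which each ellipsoid contains those of its children and may depend in any way on the points below it. On a complete binary tree with $\log^2m\le n\le m/4$, the optimal loss of a deterministic rule of this kind lies between $\sqrt{m/n}/12$ and $\sqrt{m/n}$. A top-down construction achieves $\sqrt{1+\log m}$ (see Theorem 5.1). All of our lower bounds concern large $n$.

The lower bounds rest on one idea. A node with many children must forget most of their points. A forgotten point can exceed all the others by a factor of about $\sqrt n$ in a direction $u$ that the node cannot predict. This use of nearly orthogonal vectors is standard; see, e.g., [3, 9]. To repeat the loss, the next level appends multiples of $u^Tx$ to each point $x$ as new coordinates. Done openly, this would reveal $u$ to the lower level. We hide $u$ by applying a common random shear to all siblings. Each child then sees an almost uniformly random linear map, while volumes are unchanged. Thus the losses multiply and the dimensions only add. The information-theoretic step is in the spirit of round elimination [14].

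Section 2 defines the model and gives the basic upper bounds. The lower bound is proved in section 3. Section 4 constructs a mergeable summary and establishes (2). Section 5 treats nested ellipsoids, and section 6 lists open questions.

### 1.1. Notation.

Throughout, $n\ge2$. We write $\log$ for the binary logarithm and $\ln$ for the natural one. The $j$th unit vector is $e^j$, and $\eta$ is the volume of the unit ball in $\mathbb R^n$. For a finite set $\mathcal A$, let $\operatorname{ac}(\mathcal A):=\operatorname{conv}(\mathcal A\cup-\mathcal A\cup\{0\})$. Ellipsoids are scaled about their centers. The MVCE of a lower-dimensional set is taken in its affine hull. For a matrix $T$, we put $\phi_T(x):=(x,Tx)$ and apply $\phi_T$ to a list entry by entry. The *distance* between two distributions is their total variation distance.

## 2. Preliminaries.

We use John's optimality condition in the following form.

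**THEOREM 2.1** (John [10]). *Let $\mathcal H$ be compact with affine dimension $n'\ge1$, and write $\mathrm{MVCE}(\mathcal H)=\{c+A^{1/2}w:\|w\|_2\le1\}$ with $A\succeq0$. Then some probability distribution on $\mathcal H$ has mean $c$ and covariance $A/n'$.*

The next lemma is essentially Barvinok's approximation theorem [4]. We prove it using his tensor power device and an exchange argument from optimal design [11, 6].

**LEMMA 2.2.** *Let $\mathcal A\subset\mathbb R^\beta$ be finite, let $p$ be a positive integer, and put*
$$D:=\binom{\beta+p-1}{p},\qquad\lambda:=(2D)^{1/(2p)}.\tag{3}$$
*There exists $\mathcal Y\subseteq\mathcal A$ with $|\mathcal Y|\le2D$ and $\mathcal A\subseteq\lambda\operatorname{ac}(\mathcal Y)$.*

*Proof.* Let $\psi(a)\in\mathbb R^D$ list the monomials of degree $p$ in $a$. We work in the span of $\psi(\mathcal A)$, whose dimension $D'$ we may assume to be positive. Choose $y^1,\dots,y^{2D'}\in\mathcal A$, with repetitions allowed, to maximize the determinant of $M:=\sum_j\psi(y^j)\psi(y^j)^T$.

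Given $a\in\mathcal A$, adding the term $\psi(a)\psi(a)^T$ multiplies the determinant by $1+\omega$, where $\omega:=\psi(a)^TM^{-1}\psi(a)$. Let $M'$ be the new matrix. The $2D'+1$ numbers $\psi^T(M')^{-1}\psi$, one for each term, sum to $D'$. One of them is therefore less than $1/2$, and deleting that term multiplies the determinant by more than $1/2$. By maximality, $\omega<1$.

Since $(u^Ta)^p$ is linear in $\psi(a)$, it follows for every $u$ that
$$(u^Ta)^{2p}\le\sum_j(u^Ty^j)^{2p}\le2D\max_j(u^Ty^j)^{2p}.$$
Comparing support functions completes the proof. □

The *lift* of $x\in\mathbb R^n$ is $(x,1)$. We denote by $\mathcal K:=\operatorname{ac}(\mathcal S\times\{1\})\subset\mathbb R^{n+1}$ the symmetric hull of the lifted points.

**LEMMA 2.3.** *If $\mathcal K'$ is compact and $\mathcal K\subseteq\mathcal K'\subseteq\alpha\mathcal K$, then the MVCE of $\mathcal S':=\{x:(x,1)\in\mathcal K'\}$ has loss at most $\alpha$.*

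*Proof.* Clearly $\mathcal S\subseteq\mathcal S'$. Each $x\in\mathcal S'$ equals $\sum_j\gamma_jx^j$ with $x^j\in\mathcal S$, $\sum_j\gamma_j=1$, and $\sum_j|\gamma_j|\le\alpha$. If $c$ is the center of $\mathrm{MVCE}(\mathcal S)$, then $x-c=\sum_j\gamma_j(x^j-c)$. Hence $\mathcal S'\subseteq\alpha\,\mathrm{MVCE}(\mathcal S)$. □

### 2.1. The model.

An *input* is a list of points of $\mathbb Z^n$ whose affine hull is $\mathbb R^n$ and whose coordinates are at most $2^L$ in absolute value. The points are placed at the leaves of a rooted tree.

In an *$s$-bit scheme*, each node other than the root sends its parent a string in $\{0,1\}^s$. A leaf computes this string from its point, and any other node computes it from the strings of its children. The root computes an answer from the strings of its children. These functions may depend on the node and on a random string shared by all nodes. Time and working memory are unrestricted. The scheme has *loss at most $\rho$* if, for every input, the answer satisfies (1) with probability at least $2/3$.

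A *mergeable summary* is a scheme that uses the same leaf, merge, and answer functions on all binary trees with at most $m$ leaves. We write $\rho^*=\rho^*(n,m,s,L)$ for the infimum of the losses of $s$-bit mergeable summaries.

### 2.2. Basic upper bounds.

**PROPOSITION 2.4.** *Consider any tree of height $k+1$.*

(i) *If every internal node computes the exact MVCE of its children's ellipsoids, then the root ellipsoid has loss at most $(1+\sqrt n)^k$.*

(ii) *Some deterministic scheme with $s=O(n^2L)$ has loss at most $(2n+2)^{k/2}$.*

*Proof.* A standard deviation is at most half the range. Theorem 2.1 therefore gives $\mathrm{MVCE}(\mathcal H)\subseteq\mathcal H+\frac{\sqrt n}2(\mathcal H-\mathcal H)$ for every compact convex $\mathcal H$.

Let $\mathcal C:=\operatorname{conv}(\mathcal S)$ and $\mathcal D:=(\mathcal C-\mathcal C)/2$. If the children's ellipsoids lie in $\mathcal C+\alpha\mathcal D$, then the parent's lies in $\mathcal C+\alpha'\mathcal D$, where $1+\alpha'=(1+\sqrt n)(1+\alpha)$. Moreover, $\mathcal C+\alpha\mathcal D\subseteq(1+\alpha)\mathrm{MVCE}(\mathcal S)$. Thus $(1+\sqrt n)^k\mathrm{MVCE}(\mathcal S)$ covers the children of the root, which proves (i).

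For (ii), each intermediate node applies Lemma 2.2 with $p=1$ to the lifted points it receives and forwards the at most $2n+2$ selected points. If $\mathcal Y$ is the set received by the root, then Lemma 2.3 applies to $\mathcal K'=(2n+2)^{k/2}\operatorname{ac}(\mathcal Y)$. □

No compounding occurs if the points arrive one at a time. For comparison, we include a crude version of the argument of [15].

**PROPOSITION 2.5.** *A deterministic one-pass algorithm that stores $O(n^2(L+\log n))$ input points achieves loss $O(n\sqrt{L+\log n})$.*

*Proof.* Maintain a list $\mathcal Y$ of lifted points, and add a new lifted point $q$ unless $qq^T\preceq M:=\sum_{y\in\mathcal Y}yy^T$. At the end, $\mathcal K\subseteq\sqrt{|\mathcal Y|}\operatorname{ac}(\mathcal Y)$, and Lemma 2.3 gives loss $\sqrt{|\mathcal Y|}$.

The rank of $M$ increases at most $n+1$ times. Every other addition at least doubles the product of the nonzero eigenvalues of $M$. This product is a positive integer not exceeding $((n+1)4^L|\mathcal Y|)^{n+1}$. Hence $|\mathcal Y|=O(n^2(L+\log(n|\mathcal Y|)))$, and the assertion follows. □

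## 3. A lower bound for hierarchies.

Fix positive integers $k,d,b$ with $kd+1<n$ and $b\ge40n^4s$. Define
$$n_i:=1+id,\qquad U_i:=(bn^3)^i,\qquad M_i:=bn^2U_i,\qquad\tau:=\sqrt{8d\ln b}.$$
We assume that $\tau<d$, since Theorem 3.4 below is trivial otherwise.

By Hoeffding's inequality, two independent uniform vectors $g,g'\in\{\pm1\}^d$ satisfy $|g^Tg'|>\tau$ with probability at most $2b^{-4}$. A union bound yields a set $\mathcal G\subset\{\pm1\}^d$ with
$$|\mathcal G|=b^2,\qquad|g^Tg'|\le\tau\quad\text{for all distinct }g,g'\in\mathcal G.\tag{4}$$

### 3.1. Two distributions.

An *instance of level $i$* is a pair $(\mathcal X,u)$, where $\mathcal X$ is a list of $b^i$ points of $\mathbb Z^{n_i}$ and $u\in\mathbb Z^{n_i}$. A scheme will see $\mathcal X$ but not $u$.

Suppose that we are given instances $(\mathcal X_j,u^j)$ of level $i$ for $j=1,\dots,b$, vectors $g^1,\dots,g^b,g\in\mathcal G$, and a matrix $R\in\{1,\dots,M_i\}^{d\times n_i}$. From these we assemble an instance of level $i+1$:
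$$T^j:=R+g^j(u^j)^T,\qquad\mathcal X:=\big(\phi_{T^1}(\mathcal X_1),\dots,\phi_{T^b}(\mathcal X_b)\big),\qquad u:=(-R^Tg,\;g).\tag{5}$$
The matrix $R$ cancels in the inner product:
$$u^T\phi_{T^j}(x)=(g^Tg^j)\,(u^j)^Tx.\tag{6}$$

We define distributions $\mathsf N_i$ and $\mathsf Y_i$ on instances of level $i$ for $i=0,\dots,k$. Both $\mathsf N_0$ and $\mathsf Y_0$ are concentrated on $\mathcal X=(1)$, $u=1$. The next level is given by (5) with $R$ uniform. All draws are independent except as stated.

- Under $\mathsf N_{i+1}$, all $b$ instances come from $\mathsf N_i$. The vector $g$ is uniform on $\mathcal G$, and, given $g$, the vectors $g^j$ are uniform on $\mathcal G\setminus\{g\}$.
- Under $\mathsf Y_{i+1}$, an index $J$ is uniform on $\{1,\dots,b\}$. Instance $J$ comes from $\mathsf Y_i$ and the others from $\mathsf N_i$. The vectors $g^j$ are uniform on $\mathcal G$, and $g:=g^J$.

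**LEMMA 3.1.** *Under both distributions of level $i$, we have $\|u\|_\infty\le U_i$ and $\|x\|_\infty\le\prod_{j=1}^i(2U_j)$ for all $x\in\mathcal X$. Under $\mathsf N_i$, every $x\in\mathcal X$ satisfies $|u^Tx|\le\tau^i$. Under $\mathsf Y_i$, some $x\in\mathcal X$ satisfies $u^Tx=d^i$.*

*Proof.* We use induction. In (5), $\|u\|_\infty\le dM_i\le U_{i+1}$ and $\|T^jx\|_\infty\le n(M_i+U_i)\|x\|_\infty\le2U_{i+1}\|x\|_\infty$. The remaining statements follow from (4), (6), and $g^Tg=d$. □

### 3.2. Indistinguishability.

Consider a deterministic $s$-bit scheme on a complete $b$-ary tree. A *message function of height $i$* is the map from the list of points below a node of height $i$ to the string sent by that node. We allow points of any fixed dimension and extend the leaf functions arbitrarily to all integer points.

For a fixed integer matrix $T$, the composition $f\circ\phi_T$ of a message function $f$ with $\phi_T$ is again a message function, because each leaf can apply $\phi_T$ on its own.

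Let $\Delta_i$ be the supremum, over message functions $f$ of height $i$, of the distance between the distributions of $(f(\mathcal X),u)$ under $\mathsf N_i$ and under $\mathsf Y_i$. The next lemma shows that a random shear hides $u$.

**LEMMA 3.2.** *Let $d'\le n$, let $g\in\{0,\pm1\}^{d'}$ be fixed, and let $R$ be uniform on $\{1,\dots,M_i\}^{d'\times n_i}$ and independent of $(\mathcal X,u)$. For every message function $f$ of height $i$, the distributions of*
$$\big(f(\phi_{R+gu^T}(\mathcal X)),\,R\big)$$
*under $\mathsf N_i$ and under $\mathsf Y_i$ are at distance at most $\Delta_i+2/b$.*

*Proof.* With $T:=R+gu^T$, the pair in question is
$$\big(f(\phi_T(\mathcal X)),\,T-gu^T\big).\tag{7}$$
Given $(\mathcal X,u)$, the matrix $T$ is obtained from $R$ by shifting at most $n^2$ entries by integers of absolute value at most $U_i$. Its conditional distribution is therefore within $n^2U_i/M_i=1/b$ of that of $R$.

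At a cost of $1/b$ under each of $\mathsf N_i$ and $\mathsf Y_i$, we may thus take $T$ in (7) to be uniform and independent of $(\mathcal X,u)$. For each fixed $T$, the pair (7) is a function of $((f\circ\phi_T)(\mathcal X),u)$, whose two distributions are at distance at most $\Delta_i$. □

**LEMMA 3.3.** *For $i=0,\dots,k$, we have $\Delta_i\le i\sqrt{s/b}$.*

*Proof.* Clearly $\Delta_0=0$. Let $f$ have height $i+1$, and write $F:=f(\mathcal X)$. We pass from $\mathsf N_{i+1}$ to $\mathsf Y_{i+1}$ in three steps and bound the change in the distribution of $(F,u)$ at each one.

First, draw $g^1,\dots,g^b$ uniformly from all of $\mathcal G$, independently of $g$. The change is at most $b/|\mathcal G|=1/b$.

Second, replace $g$ by $g^J$, where $J$ is uniform and independent of everything else. This does not affect $\mathcal X$. Let $I$ denote mutual information in nats (see [7] for the standard facts used here). Since $g^1,\dots,g^b,R$ are independent,
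$$\sum_{j=1}^bI(g^j;F,R)\le I(g^1,\dots,g^b;F,R)=I(g^1,\dots,g^b;F\mid R)\le s\ln2.$$
The original $g$ is uniform and independent of $(F,R)$. By Pinsker's inequality, the distance between $(F,R,g^j)$ and $(F,R,g)$ is at most $\sqrt{I(g^j;F,R)/2}$. Averaging over $j$ and using concavity, we find that the distance between $(F,R,g^J)$ and $(F,R,g)$ is at most $\sqrt{s\ln2/(2b)}$. The same bound holds for $(F,u)$, since $u$ is a function of the last two components.

Third, draw instance $J$ from $\mathsf Y_i$ instead of $\mathsf N_i$. Condition on $J$, on $g^1,\dots,g^b$, and on the other $b-1$ instances. Then $(F,u)$ is a function of $R$ and the string sent by child $J$. By Lemma 3.2, the change is at most $\Delta_i+2/b$.

We have arrived at $\mathsf Y_{i+1}$. Since $b\ge640$,
$$\Delta_{i+1}\le\Delta_i+3/b+\sqrt{s\ln2/(2b)}\le\Delta_i+\sqrt{s/b}.\qquad\square$$

### 3.3. From one direction to the volume.

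The two distributions differ in a single direction. To obtain a gap in volume, we place independent instances along nearly $n$ directions.

**THEOREM 3.4.** *Let $k,d,b$ be positive integers with $r:=n-kd-1>0$ and $b\ge40n^4s$. Let $L\ge C_0k^2\log b$, where $C_0$ is a universal constant. If an $s$-bit scheme on the complete $b$-ary tree of height $k+1$ has loss at most $\rho$, then*
$$\rho\ge\frac13\Big(\frac d{8\ln b}\Big)^{kr/(2n)}.\tag{8}$$
*The same holds if the root only returns a number $V$ that satisfies $\operatorname{vol}\mathrm{MVCE}(\mathcal S)\le V\le\rho^n\operatorname{vol}\mathrm{MVCE}(\mathcal S)$ with probability at least $2/3$.*

*Proof.* It suffices to prove the second statement. Write $\mathbb R^n=\mathbb R^{n_k}\times\mathbb R^r$. Let $W:=n\prod_{j=1}^k(2U_j)$, which bounds $\|x\|_1$ for all points of level $k$. Draw $R$ uniformly from $\{1,\dots,M_k\}^{r\times n_k}$.

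For each of the $2r$ vectors $g\in\{\pm e^1,\dots,\pm e^r\}$, draw an independent instance $(\mathcal X,u)$ of level $k$, and place $\phi_{R+gu^T}(\mathcal X)$ below a separate child of the root. Fill the remaining leaves, in a fixed order and with repetitions, with the $2n$ points
$$\pm W(e^i,Re^i),\quad i=1,\dots,n_k,\qquad\pm(0,e^j),\quad j=1,\dots,r.\tag{9}$$
These points make the input full-dimensional. By Lemma 3.1, all coordinates have $O(k^2\log b)$ bits. In the *small case* all $2r$ instances come from $\mathsf N_k$, and in the *large case* they all come from $\mathsf Y_k$.

Fix the shared random string, and change the instances from $\mathsf N_k$ to $\mathsf Y_k$ one at a time. Given the other instances, the answer is a function of $R$ and the string sent by the child being changed. By Lemmas 3.2 and 3.3, the distributions of $V$ in the two cases are at distance at most
$$2r\big(k\sqrt{s/b}+2/b\big)\le2n^2\sqrt{s/b}<1/3.\tag{10}$$
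This remains true after averaging over the random string.

We now compare volumes after the shear $(x,y)\mapsto(x,y-Rx)$, which has determinant one. The points of an instance become $(x,(u^Tx)g)$, and the points (9) become $\pm(We^i,0)$ and $\pm(0,e^j)$.

In the small case, every point satisfies $\|x\|_2^2/W^2+\|y\|_2^2/\tau^{2k}\le2$. Hence
$$\operatorname{vol}\mathrm{MVCE}(\mathcal S)\le V_0:=\eta\,2^{n/2}W^{n_k}\tau^{kr}.$$

In the large case, for each $g$ the input contains a point $(x,d^kg)$. The convex hull also contains $(-x,0)$, because $\|x\|_1\le W$, and so it contains $(0,d^kg/2)$. It therefore contains a cross-polytope with $n_k$ semiaxes equal to $W$ and $r$ semiaxes equal to $d^k/2$. The MVCE of the standard cross-polytope is the unit ball, so
$$\operatorname{vol}\mathrm{MVCE}(\mathcal S)\ge V_1:=\eta\,W^{n_k}(d^k/2)^r.$$

If $\rho^nV_0<V_1$, then the event $V\ge V_1$ has probability at most $1/3$ in the small case and at least $2/3$ in the large case. This contradicts (10). Thus $\rho\ge(V_1/V_0)^{1/n}\ge2^{-3/2}(d/\tau)^{kr/n}$, which implies (8). □

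Taking $d=\lfloor n/\log n\rfloor$ shows that the exponent in Proposition 2.4 is optimal.

**COROLLARY 3.5.** *Let $k$ be fixed, and let $n\to\infty$ with $40n^4s\le b\le2^{n^{o(1)}}$ and $L\ge C_0k^2\log b$. Every $s$-bit scheme on the complete $b$-ary tree of height $k+1$ has loss at least $n^{k/2-o(1)}$.*

*Remark 1.* An ellipsoid with $\frac1\alpha\mathcal E\subseteq\operatorname{conv}(\mathcal S)\subseteq\mathcal E$ has loss at most $\alpha$. Hence Theorem 3.4 also bounds rounding factors from below. It applies as well to estimating the value of the associated D-optimal design problem, which determines $\operatorname{vol}\mathrm{MVCE}(\mathcal S)$ [16, equation (19)].

## 4. A mergeable summary.

The merge-and-reduce method of Bentley and Saxe [5] turns Proposition 2.4(ii) into a mergeable summary with loss $n^{O(\log m/\log s)}$. To reach (2), we must replace the base $n$ by $2n/\log m$. We do so by compressing one block of coordinates at a time and passing the residuals to the later blocks.

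Let $m\le2^n$, and fix integers $2\le b\le m$, $1\le\beta\le n+1$, and $p\ge1$. Define $D$ and $\lambda$ by (3), and put
$$k:=\lfloor\log m/\log b\rfloor,\qquad\ell:=\lceil(n+1)/\beta\rceil,\qquad\Lambda:=4\lambda.$$
Split the $n+1$ coordinates into $\ell$ blocks of size at most $\beta$. Let $\pi_i$ be the projection onto block $i$, and let $\mathcal V_i$ be the subspace on which the first $i-1$ blocks vanish. Thus $\mathcal V_{\ell+1}=\{0\}$.

The analysis uses the norm $\|\cdot\|_{\mathcal K}$ whose unit ball is the symmetric hull $\mathcal K$ of the entire lifted input. The lifted input contains a basis of $\mathbb R^{n+1}$, so Cramer's rule gives $\|v\|_{\mathcal K}\le2^{O(n(L+\log n))}\|v\|_\infty$. We can therefore fix $B=O(n(L+\log n))$, independently of the input, such that
$$\|v\|_\infty\le2^{-B}\quad\Longrightarrow\quad\|v\|_{\mathcal K}\le1/(2k\ell).\tag{11}$$

A *packet* is a tuple $(\mathcal P_1,\dots,\mathcal P_\ell)$ with $\mathcal P_i\subset\mathcal V_i$ and $|\mathcal P_i|\le2D$. A packet of *level* $t$ represents $b^t$ input points. The packet of level $0$ for a point $x$ has $\mathcal P_1=\{(x,1)\}$, and its other sets are empty.

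**ALGORITHM 4.1** (compression of packets).

**Require:** $b$ packets of level $t$.

1. $\mathcal Z_0\leftarrow\emptyset$.
2. **For** $i=1,\dots,\ell$ **do** Steps 3–7.
3. $\quad\mathcal A_i\leftarrow2(\mathcal Q_i\cup\mathcal Z_{i-1})$, where $\mathcal Q_i$ is the union of the $i$th sets of the given packets.
4. $\quad$By Lemma 2.2, choose $\mathcal Y_i\subseteq\mathcal A_i$ with $|\mathcal Y_i|\le2D$ and $\pi_i(\mathcal A_i)\subseteq\pi_i(\lambda\operatorname{ac}(\mathcal Y_i))$.
5. $\quad$For each $a\in\mathcal A_i$, choose $y(a)\in\lambda\operatorname{ac}(\mathcal Y_i)$ with $\pi_i(y(a))=\pi_i(a)$.
6. $\quad\mathcal Z_i\leftarrow\{a-y(a):a\in\mathcal A_i\}$.
7. $\quad\mathcal P_i\leftarrow\lambda\mathcal Y_i$, with coordinates rounded toward zero to multiples of $2^{-B}$.
8. **Output:** the packet $(\mathcal P_1,\dots,\mathcal P_\ell)$ of level $t+1$.

By induction, $\mathcal A_i\subset\mathcal V_i$ and $\mathcal Z_i\subset\mathcal V_{i+1}$, so the output is indeed a packet.

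**LEMMA 4.1.** *In a packet of level $t$, every $v\in\mathcal P_i$ satisfies $\|v\|_{\mathcal K}\le\Lambda^{t+i-1}$. The lift of every point represented by the packet lies in*
$$\operatorname{ac}(\mathcal P_1)+\dots+\operatorname{ac}(\mathcal P_\ell)+\frac t{2k}\mathcal K.$$

*Proof.* Both statements hold at level $0$. Assume them at level $t$, and consider a run of Algorithm 4.1.

Suppose that the vectors of $\mathcal Z_{i-1}$ have norm at most $\Lambda^{t+i-1}$, which is vacuous for $i=1$. Then the vectors of $\mathcal A_i$ have norm at most $2\Lambda^{t+i-1}$. Those of $\mathcal Z_i$ have norm at most $2(1+\lambda)\Lambda^{t+i-1}\le\Lambda^{t+i}$. By (11), those of $\mathcal P_i$ have norm at most $2\lambda\Lambda^{t+i-1}+1\le\Lambda^{t+i}$. This proves the first statement.

For the second, Steps 3, 5, and 6 give
$$\operatorname{ac}(\mathcal Q_i)+\operatorname{ac}(\mathcal Z_{i-1})\subseteq\operatorname{ac}(\mathcal A_i)\subseteq\lambda\operatorname{ac}(\mathcal Y_i)+\operatorname{ac}(\mathcal Z_i).$$
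Applying this for $i=1,\dots,\ell$ in turn and using $\mathcal Z_\ell\subseteq\{0\}$, we obtain $\sum_i\operatorname{ac}(\mathcal Q_i)\subseteq\sum_i\lambda\operatorname{ac}(\mathcal Y_i)$. By (11), the right-hand side lies in $\sum_i\operatorname{ac}(\mathcal P_i)+\frac1{2k}\mathcal K$. □

The summary is a list with fewer than $b$ packets of each level. To merge two summaries, concatenate their lists, and apply Algorithm 4.1 as long as some level has at least $b$ packets. No level exceeds $k$.

**PROPOSITION 4.2.** *For $m\le2^n$, this deterministic mergeable summary uses $O(bDn^4(L+\log n))$ bits and has loss at most $2\ell(4\lambda)^{k+\ell-1}$.*

*Proof.* Let $\mathcal W$ be the set of all vectors in the final list. Lemma 4.1 gives $\mathcal K\subseteq\ell\operatorname{ac}(\mathcal W)+\frac12\mathcal K$. Comparing support functions and using the norm bound, we obtain
$$\mathcal K\subseteq2\ell\operatorname{ac}(\mathcal W)\subseteq2\ell\Lambda^{k+\ell-1}\mathcal K.$$
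The answer is supplied by Lemma 2.3.

A summary holds at most $2(k+1)b\ell D=O(bDn^2)$ vectors. Each coordinate is a multiple of $2^{-B}$ of absolute value at most $2^L\Lambda^{k+\ell}$. Since $D\le\beta^p$, we have $\lambda\le\sqrt{2n+2}$, so a coordinate takes $O(n(L+\log n))$ bits. □

We can now prove the main result.

**THEOREM 4.3.** *There is a universal constant $C$ such that, if $L\ge C\log^2m$, $s\ge(nL)^C$, and $s^C\le m\le2^n$, then*
$$\log\rho^*(n,m,s,L)=\Theta\Big(\frac{\log m}{\log s}\,\log\frac{2n}{\log m}\Big).$$
*If, in addition, $\log(nL)=o(\log s)$, $\log s=o(\log m)$, and $\log m=n^{o(1)}$ as $n\to\infty$, then*
$$\log\rho^*(n,m,s,L)=\Big(\frac12+o(1)\Big)\frac{\log m\,\log n}{\log s}.\tag{12}$$
*The upper bounds are attained deterministically. The lower bounds hold for randomized schemes on a complete binary tree known in advance.*

*Proof.* Put $\mu:=\log m$, $\sigma:=\log s$, and $\theta:=2n/\mu\ge2$. We take $C$ to be a sufficiently large integer.

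For the lower bounds, let $b$ be the power of two with $40n^4s\le b<80n^4s$, so that $b\le s^2$. Grouping $\log b$ consecutive levels turns a scheme on the complete binary tree with $b^{k+1}$ leaves into a scheme on the complete $b$-ary tree of height $k+1$. Hence Theorem 3.4 applies whenever $b^{k+1}\le m$ and $kd+1<n$. Its condition on $L$ then holds because $k^2\log b\le\mu^2$.

Take $k:=\lfloor\mu/(1000\sigma)\rfloor\ge4$ and $d:=\lfloor n/(4k)\rfloor$. Then $b^{k+1}\le m$ and $r\ge n/2$. Moreover, $d\ge n/(8k)\ge125n\sigma/\mu$ and $8\ln b\le16\sigma$, so $d/(8\ln b)\ge3\theta$. By (8),
$$\rho^*\ge\tfrac13(3\theta)^{k/4}\ge\theta^{k/4},$$
which is the required lower bound.

For the upper bound, apply Proposition 4.2 with
$$b:=\lceil s^{1/4}\rceil,\qquad p:=\Big\lfloor\frac\sigma{20\log\theta}\Big\rfloor,\qquad\beta:=\min\{n+1,\,p\lceil\theta^2\rceil\}.$$
Here $p\ge1$, because $\theta\le2n$ and $s\ge n^C$. We have
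$$D\le\big(e(\beta+p)/p\big)^p\le\big(e(\theta^2+2)\big)^p\le\theta^{5p}\le s^{1/4},$$
and hence $\lambda\le\theta^3$. The summary uses $O(\sqrt s\,n^4(L+\log n))$ bits, which is at most $s$. Furthermore, $k\le4\mu/\sigma$ and
$$\ell\le1+\frac{2n}{p\theta^2}\le1+40\,\frac\mu\sigma\,\frac{\log\theta}\theta=O(\mu/\sigma).$$
The logarithm of the loss is therefore $O((\mu/\sigma)\log\theta)$.

It remains to prove (12). In the lower bound, we now have $\log b=(1+o(1))\sigma$. Take $k:=\lfloor\mu/\log b\rfloor-1$ and $d:=\lfloor n/(k\log n)\rfloor$. Then $k=(1-o(1))\mu/\sigma$, $r=(1-o(1))n$, and $d/(8\ln b)=n^{1-o(1)}$, so (8) gives the claim. In the upper bound, take $p=1$ and $\beta=n+1$, so that $\ell=1$ and $\lambda=\sqrt{2n+2}$. The size constraint permits $b=s^{1-o(1)}$, and the loss $2(4\lambda)^k$ has the required logarithm. □

**COROLLARY 4.4.** *Let $m=2^n$ and $L=Cn^2$. Every $s$-bit mergeable summary with loss at most $\rho$ satisfies*
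$$\log(ns)\,\log(2\rho)=\Omega(n).$$
*In particular, if one of $s$ and $\rho$ is polynomial in $n$, then the other is $2^{\Omega(n/\log n)}$. In a one-pass stream, both can be polynomial.*

*Proof.* Let $s':=\max\{s,(nL)^C\}$, so that $\log s'=O(\log(ns))$. If $(s')^C>2^n$, the inequality follows from $\rho\ge1$. Otherwise, Theorem 4.3 gives $\log\rho=\Omega(n/\log s')$. The last statement is Proposition 2.5. □

## 5. Nested ellipsoids.

We return to bounding volume hierarchies and remove every restriction on communication. A *nested hierarchy* assigns a possibly lower-dimensional ellipsoid $\mathcal E_v$ to each node $v$. The ellipsoid of a leaf contains its point, and the ellipsoid of a parent contains those of its children. A *bottom-up rule* deterministically produces a nested hierarchy in which $\mathcal E_v$ depends only on $v$ and the list $\mathcal S_v$ of points below $v$. Iterating the MVCE of ellipsoids is one such rule.

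**THEOREM 5.1.** *Consider the complete binary tree with $m=2^h$ leaves, where $h^2\le n\le m/4$.*

(i) *Some bottom-up rule has loss at most $\sqrt{m/n}$ at the root.*

(ii) *Every bottom-up rule has loss at least $\sqrt{m/n}/12$ at the root for some full-dimensional list of points.*

(iii) *Every list of points has a nested hierarchy with $\mathcal E_v\subseteq\sqrt{h+1}\,\mathrm{MVCE}(\mathcal S_v)$ for all $v$.*

*Proof.* For (i), let
$$\mathcal E_v:=\Big\{\sum_j\gamma_jx^j:\ \sum_j\gamma_j=1,\ \sum_j\gamma_j^2\le1\Big\},$$
where $x^j$ runs over $\mathcal S_v$. These ellipsoids form a nested hierarchy, and the rule commutes with affine maps. If $\mathrm{MVCE}(\mathcal S)$ is the unit ball centered at the origin, then $M:=\sum_jx^j(x^j)^T$ has trace at most $m$. The root ellipsoid therefore has volume at most $\eta\sqrt{\det M}\le\eta(m/n)^{n/2}$.

For (iii), let $q_w(x)$ be the squared distance from $x$ to the center of $\mathrm{MVCE}(\mathcal S_w)$ in the norm of that ellipsoid. Let $\mathcal E_v$ consist of the points in the affine hull of $\mathcal S_v$ with $\sum_wq_w(x)\le h+1$, where $w$ runs over $v$ and its ancestors. Each of the at most $h+1$ terms is nonnegative and is at most one on $\mathcal S_v$. All the required inclusions follow.

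We now prove (ii). Sibling leaves will always carry opposite points $\pm x$, and we treat such a pair as a single leaf. Replacing $\mathcal E_v$ by $(\mathcal E_v-\mathcal E_v)/2$ preserves volumes, nesting, and the covering of pairs. We may therefore assume that all ellipsoids are centered at the origin, and we call such a rule *centered*. Let $\|\cdot\|_v$ be the Euclidean norm with unit ball $\mathcal E_v$, defined on the span of $\mathcal E_v$. For fixed $T$, applying a centered rule to $\phi_T(\mathcal X)$ and taking preimages under $\phi_T$ gives a centered rule for $\mathcal X$.

Let $k\ge0$ be the largest integer with $2^{k+2}n\le m$. For $i=0,\dots,k$, we construct a random triple $(\mathcal X,u,z)$ with finitely many values. Here $\mathcal X$ is a list of $2^i$ pairs in $\mathbb Z^{2i+1}$, the vector $u$ is integral, and
$$|u^Tx|\le1\ \ (x\in\mathcal X),\qquad u^Tz=2^{i/2},\qquad z\in2^{i/2}\operatorname{ac}(\mathcal X).\tag{13}$$
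Moreover, every centered rule applied to $\mathcal X$ will satisfy, at its top node $v$,
$$\mathbb E\|z\|_v^2\le1+\frac i{k+1}.\tag{14}$$
For $i=0$, take the pair $\pm1$ and $u=z=1$.

Suppose that level $i$ has been constructed. Let $R$ have at most $n$ rows and independent uniform entries in $\{1,\dots,M'\}$. Put $T:=R+e^ju^T$, and let a node $w$ hold the list $\phi_T(\mathcal X)$. We claim that, for $M'$ large enough, every centered rule satisfies
$$\mathbb E\|\phi_T(z)\|_w^2\le1+\frac{i+1}{k+1}.\tag{15}$$
By (13), the random variable lies in $[0,2^i]$ for every value of $T$. As in Lemma 3.2, making $T$ uniform and independent of the triple then changes the expectation by at most $1/(k+1)$ once $M'$ is large. For each fixed $T$, (14) applies to the rule obtained by taking preimages. This proves (15).

To construct level $i+1$, take two independent triples $(\mathcal X_j,u^j,z^j)$ of level $i$, a matrix $R$ as above with two rows, and an independent uniform sign $\xi$. With $T^j:=R+e^j(u^j)^T$ and $g:=(1,\xi)$, put
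$$\mathcal X:=\big(\phi_{T^1}(\mathcal X_1),\phi_{T^2}(\mathcal X_2)\big),\qquad u:=(-R^Tg,g),\qquad z:=\frac{\phi_{T^1}(z^1)+\xi\,\phi_{T^2}(z^2)}{\sqrt2}.$$
Then (13) follows from (6). The list $\mathcal X$ does not depend on $\xi$, so the parallelogram law gives
$$\mathbb E\|z\|_v^2=\tfrac12\sum_{j=1}^2\mathbb E\|\phi_{T^j}(z^j)\|_v^2.$$
By nesting, $\|\cdot\|_v$ is at most the norm of either child. Thus (15) implies (14) at level $i+1$.

Finally, let $r:=n-2k-1$, which is positive because $k\le h-2$. Take $r$ independent triples of level $k$ and a matrix $R$ as above with $r$ rows. With $T^j:=R+e^j(u^j)^T$, place the lists $\phi_{T^j}(\mathcal X_j)$ in disjoint subtrees. They occupy at most $m/2$ leaves. Fill the other leaves with the $n$ pairs (9), where $n_k$ is replaced by $2k+1$ and $W$ bounds $\|x\|_1$ for all points of level $k$. The estimate for the small case in Theorem 3.4, with $\tau^k$ replaced by one, gives
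$$\operatorname{vol}\mathrm{MVCE}(\mathcal S)\le\eta\,2^{n/2}W^{2k+1}.$$

Consider the $n$ vectors $W(e^i,Re^i)$ and $\phi_{T^j}(z^j)$. After the shear $(x,y)\mapsto(x,y-Rx)$, they form a triangular matrix with determinant $W^{2k+1}2^{kr/2}$. By (15) and nesting, their squared norms at the root have expected sum at most $2n$. Fix an outcome for which the sum is at most $2n$. Hadamard's inequality and the inequality of arithmetic and geometric means show that the root ellipsoid has volume at least $\eta\,2^{-n/2}W^{2k+1}2^{kr/2}$.

Since $k(2k+1)\le2h^2\le2n$ and $2^k>m/(8n)$, the loss is at least
$$\tfrac12\,2^{kr/(2n)}\ge\tfrac14\,2^{k/2}>\tfrac1{12}\sqrt{m/n}.\qquad\square$$

*Remark 2.* The rule in (i) needs only the number, mean, and scatter matrix of the points below each node. In the range of Theorem 5.1, solving an MVCE problem at every node therefore improves on its worst-case loss by at most a constant factor.

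## 6. Concluding remarks.

The algorithm of [16] performs one merge of ellipsoids almost optimally. We have shown that, in high dimensions, the error accumulated over many merges is forced by the one-way flow of information. Core sets, random sketches, and arbitrary encodings are all subject to the same trade-off (2).

Three questions remain. First, Theorem 4.3 stops at $m=2^n$, and we have not determined how the optimal loss behaves beyond that point. Second, for $s=n^c$ with fixed $c$, our upper and lower bounds leave the exact exponent open. Third, all of our lower bounds use new coordinates at each level. They say nothing about deep hierarchies in a fixed dimension such as $n=3$, and it would be useful to find the best bottom-up rule in that case.
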